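\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[T1]{fontenc}

\newcommand{\ee}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\DD}{\mathcal D}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cost}{cost}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\title{Infinitely Many Lakes of Finite Total Perimeter:\\ Four Lions Suffice and Three Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some lions and a man are points that move in continuous time with at most unit speed. Abrahamsen, Holm, Rotenberg, and Wulff-Nilsen proved that three lions can catch the man in a bounded planar region with finitely many rectifiable lakes. They asked whether this remains true for infinitely many lakes of finite total perimeter. We show that the right number is then four.

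Four lions have a winning strategy, in the sense of Bollob\'as, Leader, and Walters, in every such region. The capture time is at most an absolute constant times the total length of the boundary curves. More generally, four lions win in every compact geodesic space that embeds in the sphere and whose covering numbers satisfy $\int_0^1\log N(\ee)\,d\ee<\infty$.

Three lions are not always enough. We construct a square with infinitely many disjoint polygonal lakes in which, from suitable starting positions, the man escapes three lions forever. The perimeters of the lakes can be made to tend to zero as fast as we please.
\end{abstract}

\section{Introduction}

In Rado's lion and man problem, two points with the same maximum speed move in a closed disc, and the lion tries to land on the man. Besicovitch found that the man can stay alive forever, although the lion can come arbitrarily close to him~\cite{littlewood}. A second lion is enough to catch him; see Croft~\cite{croft}.

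The corresponding game on graphs is cops and robber. Aigner and Fromme~\cite{af} showed that one cop can guard a shortest path, and deduced that three cops win on every finite connected planar graph: two of them hold the robber in a territory while the third cuts it down. They also observed that the dodecahedron needs three cops.

Littlewood asked whether two lions suffice when the arena contains lakes. They do not. Berarducci and Intrigila~\cite{bi} gave a one-dimensional example based on the dodecahedron, and Bhadauria et al.~\cite{bkis} and Abrahamsen et al.~\cite{ahrw} gave polygonal ones. When the players take turns, three lions suffice in polygons with holes~\cite{bkis} and in compact domains with piecewise analytic boundary~\cite{bc}. Mohar~\cite{mohar} proved that three pursuers can come arbitrarily close to the evader on any compact geodesic surface of genus zero. For actual capture in continuous time, the best result we know is that of Abrahamsen et al.~\cite{ahrw}: three lions win in a bounded region whose boundary consists of finitely many disjoint rectifiable simple closed curves. Their proof is an induction on the lakes. They ask whether three lions also win when there are infinitely many lakes of finite total perimeter. We answer this question and determine the number of lions needed.

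In Section~\ref{sec:four}, we show that four lions win in every such region, in time linear in the total length of the boundary curves. The curves are allowed to touch. The proof needs only planarity and a weak bound on covering numbers, so it applies, for example, to all compact planar geodesic spaces of finite upper box dimension. It combines the guarding of shortest paths~\cite{af} with the fundamental cycles of Lipton and Tarjan~\cite{lt}, and it ends with a limit argument of Bollob\'as et al.~\cite{blw}. Separators were used to bound capture times by Bonato et al.~\cite{bppr}, who showed that $12\sqrt n$ cops need $O(\log n)$ times the radius on an $n$-vertex planar graph. Three cops need $O(n)$ rounds~\cite{pt}. For our purpose, the time bound has to stay finite as the number of vertices tends to infinity.

In Section~\ref{sec:three}, we show that three lions can fail, however fast the perimeters of the lakes decrease. We start from the dodecahedron, as do the examples above, but a different mechanism is required, since three lions win in every finite stage of the construction. The main step is to show that the time they need is not bounded in terms of the length of the boundary.

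\subsection{Definitions}

We use the model of~\cite{blw}, as in~\cite{ahrw}. The game is played in a geodesic metric space $(X,d)$, and each player follows a $1$-Lipschitz path $[0,\infty)\to X$ from a given starting point. A \emph{strategy} for one side assigns its paths to those of the other side, in such a way that its positions up to time $t$ depend only on the opponents' positions up to time $t$. A strategy for the lions is \emph{winning} if, against every path of the man, some lion at some time occupies his position. A strategy for the man is winning if this never happens.

A strategy is \emph{locally finite} if, at each time, the play so far determines the player's motion for a further positive time. In general both sides can have winning strategies, but this is impossible if one of the two strategies is locally finite~\cite{blw}. Our strategy for the man is locally finite. Our strategy for the lions is a limit along an ultrafilter, and we do not claim that it is locally finite.

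A \emph{region} is a compact connected set $R\subset\RR^2$ such that every component of $\RR^2\setminus R$ is bounded by a simple closed curve, its \emph{shore}, and the total length $L$ of the shores is finite. The bounded components are the \emph{lakes}. The distance $d_R$ is the infimum of the lengths of paths in $R$.

\begin{lemma}\label{lem:detour}
Let $R'$ be obtained from a region $R$ by filling in components of the complement whose shores have total length $\eta$. Then $d_{R'}\le d_R\le d_{R'}+\eta$ on $R\times R$.
\end{lemma}

\begin{proof}
Take a path in $R'$ between two points of $R$, and treat the filled components one by one. If the current path meets the component, replace the part between the first entry and the last exit by an arc of the shore. Shores lie in $R$, so the path never returns to a component already treated. Its length grows by at most $\eta$ in total. By the Arzel\`a--Ascoli theorem, a subsequence of these paths converges to a path in $R$ with the same length bound.
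\end{proof}

Filling in the entire complement shows that $(R,d_R)$ has diameter at most $2L$. By Arzel\`a--Ascoli again, it is a complete geodesic space.

\section{Sufficiency of Four Lions}\label{sec:four}

All implied constants in this section are absolute, and the starting positions are arbitrary.

\begin{theorem}\label{thm:region}
Let $R$ be a region with finitely or infinitely many lakes, total shore length $L<\infty$, and diameter $D$ with respect to $d_R$. Four lions have a strategy that catches the man within time $O(D\log(4L/D))=O(L)$.
\end{theorem}

This is a consequence of the following theorem, in which $N(\ee)$ is the least number of closed balls of radius $\ee$ that cover $X$.

\begin{theorem}\label{thm:general}
Let $X$ be a compact geodesic space of diameter $D>0$ that is homeomorphic to a subset of the $2$-sphere. If
\[
I=\int_0^D\log\bigl(2N(\ee)\bigr)\,d\ee
\]
is finite, then four lions have a strategy that catches the man within time $O(I)$.
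\end{theorem}

Three lions will hold the man in a triangle of shortest paths while the fourth cuts it. We show that $O(\log(2N(\ee/80)))$ cuts, each taking time $O(\ee)$, reduce the scale of the triangle from $\ee$ to $\ee/2$. We do this on a finite graph and pass to $X$ at the end.

\subsection{Cutting along shortest paths}

In this subsection and the next, the game is played on a finite graph $G$ that triangulates the sphere. Loops and parallel edges are allowed, and each edge is an interval of positive length. We assume that the man visits a vertex in every closed time interval of length $\sigma$. Each statement about what the lions achieve carries the proviso that they have not already caught him.

Cutting the sphere along a connected finite union of nondegenerate closed subintervals of edges yields closed discs, which we call \emph{pens}. A point of $G$ may occur several times on the boundary of a pen, and these copies are regarded as different. Paths and distances in a pen refer to the cut-open graph that it carries. The natural map from a pen to $G$, or to an earlier pen from which it was cut, does not increase distances. In particular, a shortest path that survives a cut is still a shortest path. A pen is \emph{clean} if its boundary consists of whole edges.

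A \emph{polygon} is a pen whose boundary is divided by \emph{corners} into \emph{sides}, each a shortest path in the pen. Corners need not be vertices. A polygon with two sides is a \emph{digon}. We also regard it as a triangle by adding a third corner.

Let $Q$ be a shortest path in a pen $P$, starting at $q$. The \emph{shadow} of $x\in P$ is the point of $Q$ at distance $\min\{d_P(q,x),|Q|\}$ from $q$. The shadow map is $1$-Lipschitz and fixes $Q$. While the man stays in $P$, a lion that walks from one end of $Q$ to the other must meet the man's shadow, and can follow it from then on. We then say that the lion \emph{guards} $Q$.

The man is \emph{confined} to a polygon $P$ if he is in its interior, every side is part of a guarded path, and at most three lions are on guard. A guarded path may belong to an earlier pen from which $P$ was cut, in which case its lion keeps following the old shadow. A confined man cannot reach $\partial P$ without being caught.

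In a \emph{step}, an idle lion starts guarding a shortest path in the current pen, and the pen may be replaced by a smaller one. Lions that are no longer needed are released, and all idle lions walk into the new pen. A lion guarding a side of $P$ is within distance $\diam P$ of that side, because its shadow map fixes the side. Hence a step, including a possible wait for the man to reach a vertex, takes time
\begin{equation}\label{eq:step}
O(\sigma+\text{the largest diameter of the pens involved}).
\end{equation}

\begin{lemma}\label{lem:cut}
Let the man be confined to a polygon $P$. Let $Q$ be a shortest path between distinct boundary points such that each of the two boundary arcs between them is a union of at most two subpaths of sides. In one step, the lions can confine the man to one of the pieces into which $Q$ cuts $P$. Each piece is a triangle bounded by a subpath of $Q$ and a subpath of one of the two arcs. An end of $Q$ is a corner of every piece that contains it.
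\end{lemma}

\begin{proof}
The path $Q$ is simple and has both ends on the boundary of a disc. The pieces therefore correspond to the components of $\partial P\setminus Q$: each is bounded by one such component and the subpath of $Q$ joining its ends. This gives the description of the pieces. Once an idle lion guards $Q$, the man is in the interior of one piece, and that lion and at most two others guard its sides.
\end{proof}

In a triangle, we can thus cut along \emph{any} shortest path from a corner $a$ to another boundary point $q$. If $q$ is on the opposite side, the lemma applies directly. If $q$ is on a side $ab$, we first extend the path along that side to $b$. It remains a shortest path, and the pieces do not change.

Now let $P$ be a clean triangle with corners $a,b,c$. Subdivide its edges at the corners, and let $T$ be a shortest path tree rooted at $a$ that contains the sides $ab$ and $ac$. For an edge $e\notin T$, the cycle in $T\cup e$ bounds a disc $P_e$. Let $r_e$ be the point of this cycle nearest to $a$. There is a point $z_e\in e$ such that both paths from $a$ to $z_e$ in $T\cup e$ are shortest paths. Thus $P_e$ is a clean digon with corners $r_e$ and $z_e$. The tree path from $r_e$ to any vertex of $P_e$ stays in $P_e$.

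We use the standard fact that the edges outside $T$ form a spanning tree of the dual graph. It has two consequences. The discs $P_f$, for boundary edges $f\notin T$, partition the faces of $P$. Also, if $F$ is the face of $P_e$ incident with $e$, then the other faces of $P_e$ are partitioned by the discs $P_{e'}$, where $e'\ne e$ is an edge of $F$ outside $T$.

\begin{lemma}\label{lem:isolate}
Let the man be confined to the clean triangle $P$, and let $e\notin T$. In at most five steps, the lions can confine him either to $P_e$, with only two lions on guard, or to a clean triangle that shares no face with $P_e$.
\end{lemma}

\begin{proof}
We first describe a final move. Suppose that the man is confined to a triangle containing $P_e$ and having $z_e$ as a corner, and that one side of $P_e$ lies on its boundary and is guarded by a single lion. The other side of $P_e$ is a shortest path from a corner to a boundary point, so we can cut along it. One of the pieces is $P_e$, and two lions guard it. We call this \emph{closing} $P_e$.

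Let $f\notin T$ be the boundary edge with $P_e\subseteq P_f$. Since $z_f$ lies on $bc$, we can cut along one of the two paths from $a$ to $z_f$ in $T\cup f$. This path avoids the interior of $P_f$. If the man's piece contains $P_f$, we close $P_f$. We are now done unless $e\ne f$ and the man is confined to $P_f$ by two lions.

Let $Q_0$ be one of the two paths from $r_f$ to $z_e$ in $T\cup e$. It contains one side of $P_e$ and avoids the interior of $P_e$. If $z_e\in\partial P_f$, we cut along $Q_0$, and close $P_e$ if the man's piece contains it.

Otherwise, $Q_0$ follows a side of $P_f$ up to a point $s$ and then runs in the interior. A third lion guards $Q_0$, and we slit $P_f$ from $s$ to $z_e$. The new boundary consists of four shortest paths:
\begin{itemize}
\item a copy of $Q_0$ from $r_f$ to $z_e$;
\item the other bank of the slit, from $z_e$ to the second copy of $s$;
\item the rest of the old side, from there to $z_f$, possibly a single point;
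\item the other old side, from $z_f$ to $r_f$.
\end{itemize}
The first two are guarded by the same lion, so the man is confined to this polygon.

Take a shortest path $Q_1$ in the polygon from $z_e$ to the corner $z_f$. We may assume that it avoids the interior of $P_e$. Indeed, both sides of $P_e$ are shortest paths from $z_e$, so the part of $Q_1$ up to its last point in $P_e$ can be replaced by part of a side. Cut along $Q_1$ using Lemma~\ref{lem:cut}. The piece containing $P_e$ has $z_e$ as a corner. If the man is in this piece, then the side of $P_e$ on $Q_0$ is guarded by a single lion: either it is contained in $Q_1$, or the lion on $Q_0$ is still on guard. So we can close $P_e$.

The only edge that can be partly cut in this process is $e$. While it is partly cut, both of its faces belong to the piece containing $P_e$, and closing $P_e$ cuts the rest of it. Hence the final piece is clean.
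\end{proof}

\subsection{Restricting the man to a small triangle}

\begin{lemma}\label{lem:marks}
Let the man be confined to a clean triangle in which $n\ge1$ faces are marked. In at most eight steps, the lions can confine him to a clean triangle with at most $2n/3$ marked faces.
\end{lemma}

\begin{proof}
Suppose first that no disc $P_e$ has more than $n/3$ marked faces. List the boundary edges outside $T$ as $f_1,f_2,\ldots$ in order from $b$ to $c$. Let $j$ be least such that $P_{f_1},\ldots,P_{f_j}$ together have at least $n/3$ marked faces. They have at most $2n/3$, and so do the remaining discs together. Cutting along the tree path from $a$ to the end of $f_j$ nearer to $c$ separates the two groups.

Otherwise, choose a minimal disc $P_e$ with more than $n/3$ marked faces and apply Lemma~\ref{lem:isolate}. We may assume that the man is confined to $P_e$ by two lions. Let $F$ be the face of $P_e$ incident with $e$. The whole edge of $G$ containing $e$ lies on $\partial P_e$, so the tree paths from $r_e$ to two of the three vertices of $F$ are guarded. A third lion guards the tree path from $r_e$ to the remaining vertex, and the lions wait until the man is at a vertex.

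For any other edge $e'\notin T$ of $F$, the boundary vertices of $P_{e'}$ lie on two of these three paths. The man is therefore in the interior of one such disc $P_{e'}$. He could only reach its boundary at a vertex, and two lions prevent this. In two more steps, the other two lions take over the sides of $P_{e'}$. By minimality, this disc has at most $n/3$ marked faces.
\end{proof}

These cuts may make the sides longer, so we also need a way to shorten them. A clean pen is \emph{$\ee$-thin} if its edges have length at most $\ee$ and its vertices are within distance $\ee$ of its boundary. Every clean pen cut from an $\ee$-thin pen is $\ee$-thin.

\begin{lemma}\label{lem:shorten}
Let the man be confined to an $\ee$-thin triangle whose longest side has length $M$. In at most two steps, the lions can confine him to an $\ee$-thin triangle whose sides have length at most $M/2+8\ee$.
\end{lemma}

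\begin{proof}
Let $bc$ be the longest side and $m$ its midpoint, and write $d$ for distance in the triangle. We claim that $d(a,m)\le M/2+8\ee$.

Number the arcs $ab,bm,mc,ca$ from $1$ to $4$. Let $F_i$ be the union of the closed faces that have a vertex within distance $\ee$ of arc $i$. These sets cover the disc, and $F_i$ contains arc $i$. Identify the disc with a square having the four arcs as sides, and let $\rho_i$ be the Euclidean distance to $F_i$. By the Poincar\'e--Miranda theorem, some point satisfies $\rho_1=\rho_3$ and $\rho_2=\rho_4$. It lies in one of the four sets, and hence also in the opposite one.

By symmetry, assume that $F_1$ meets $F_3$. They then share a vertex, which is within $2\ee$ of both arcs. So there are $x\in ab$ and $y\in mc$ with $d(x,y)\le4\ee$. From $M/2+d(m,y)=d(b,y)\le d(b,x)+4\ee$ we get
\[
d(a,m)\le d(a,x)+4\ee+d(y,m)\le d(a,b)-M/2+8\ee\le M/2+8\ee.
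\]

Cut along a shortest path from $a$ to $m$. At most one side of the man's piece is longer than $M/2+8\ee$, and that side has length at most $M$. If there is such a side, repeat the cut once.
\end{proof}

A triangle is \emph{$\ee$-small} if it is $\ee$-thin and its sides have length at most $17\ee$.

\begin{lemma}\label{lem:scale}
Let the man be confined to an $\ee$-small triangle, where $\ee\ge\sigma$. Suppose that $n$ faces of $G$ can be marked so that every clean pen without marked faces is $(\ee/2)$-thin. Then the lions can confine him to an $(\ee/2)$-small triangle within time $O(\ee\log(n+2))$.
\end{lemma}

\begin{proof}
In any pen cut from the given triangle, every point of the graph is within $3\ee/2$ of the boundary. The diameter is thus at most half the perimeter plus $3\ee$. A step adds at most twice the diameter to the perimeter. Hence all perimeters and diameters remain $O(\ee)$ during one application of Lemma~\ref{lem:marks}. After it, a bounded number of applications of Lemma~\ref{lem:shorten} make the triangle $\ee$-small again. By~\eqref{eq:step}, this round takes time $O(\ee)$.

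After $O(\log(n+2))$ rounds no marked face is left, so the triangle is $(\ee/2)$-thin. A bounded number of applications of Lemma~\ref{lem:shorten}, now with $\ee/2$, make it $(\ee/2)$-small.
\end{proof}

\subsection{Catching the man}

We return to the space $X$ of Theorem~\ref{thm:general}. For an integer $k\ge16$, put $\tau=D/k$ and $\sigma=\tau+2\tau/k\le2\tau$. Choose a finite set $V\subset X$ that contains the starting points and has a point within $\tau/k$ of every point of $X$. Join every two points of $V$ at distance at most $\sigma$ by a shortest path.

We can arrange that the union of these paths is a finite graph $G_0$. Add the paths one at a time. For each existing edge in turn, replace the part of the new path between its first and last points on that edge by a part of the edge. Existing edges are shortest paths, so the new path remains one, and it now meets the old graph in finitely many points and arcs. We subdivide $G_0$ so that it is simple, has at least two edges, and has the points of $V$ among its vertices. It is embedded in the sphere.

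Let $d_0$ be the distance in $G_0$. For $u,v\in V$, divide a shortest path in $X$ into parts of length at most $\tau$ and move the division points to $V$. This gives $d_0(u,v)\le2d(u,v)+2\tau$. Every point of $G_0$ is within $d_0$-distance $\tau$ of $V$, so
\begin{equation}\label{eq:dzero}
d_0(x,y)\le2d(x,y)+8\tau\qquad(x,y\in G_0).
\end{equation}

We triangulate $G_0$ greedily. A \emph{chord} of a face joins two non-consecutive entries $u,v$ of its boundary walk. As long as there is a chord, we add one with $d_0(u,v)$ least, and give it length $d_0(u,v)+\sigma$. Let $G$ be the result. The inclusion of $G_0$ extends to a $1$-Lipschitz map $G\to X$.

\begin{lemma}\label{lem:greedy}
For every $r\ge16\tau$, at most $13N(r/8)$ faces of $G$ can be marked so that every clean pen without marked faces is $5r$-thin.
\end{lemma}

\begin{proof}
By~\eqref{eq:dzero}, there are $n\le N(r/8)$ vertices, the \emph{centres}, such that every vertex is within $d_0$-distance $r$ of a centre. A shortest path forest from the centres divides the vertices among $n$ trees in $G_0$, each of diameter at most $2r$.

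Consider the first moment in the triangulation at which no chord with $d_0(u,v)\le2r$ is available. Every edge present joins vertices at $d_0$-distance at most $2r$. Hence the final triangles inside a face with at most four sides have edges of length at most $4r+\sigma\le5r$.

Call a face with $h\ge5$ sides \emph{large}. Non-consecutive entries of its boundary walk lie in different trees, so it meets at least $\lceil h/2\rceil\ge3$ trees. The incidence graph between trees and large faces is simple, bipartite, and planar. If it has $J$ edges, there are at most $J/3$ large faces, and Euler's formula gives $J\le2(n+J/3)$. Thus $J\le6n$, and the large faces have at most $12n$ sides in total. Mark the at most $12n$ final triangles inside them, and also one face at each centre.

In a clean pen without marked faces, all edges have length at most $5r$, and no centre is an interior point. The path from an interior vertex to its centre therefore reaches the boundary within distance $r$.
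\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We first play on $G$. In time $O(D)$, one lion starts guarding an edge of $G_0$, which is a shortest path in $G$. The sphere slit along this edge is a digon, and it is $4D$-small by~\eqref{eq:dzero}.

Let $\ee_j=4D/2^j$. As long as $\ee_j\ge160\tau$, apply Lemma~\ref{lem:scale} with $\ee=\ee_j$, using the marks from Lemma~\ref{lem:greedy} with $r=\ee_j/10$. Since $N$ is non-increasing, the total time is
\[
O\Bigl(D+\sum_{j\ge0}\ee_j\log\bigl(2N(\ee_j/80)\bigr)\Bigr)=O(I),
\]
independently of $k$. By then the man has been caught or is confined to a triangle of diameter $O(\tau)$. In either case a lion has come within distance $O(\tau)$ of him.

Now let $m$ be the man's path in $X$. By a fixed rule, choose $x_i\in V$ within $\tau/k$ of $m(i\tau)$, and put $x_{-1}=x_0$. An imaginary man runs in $G_0$ from $x_{i-1}$ to $x_i$ during $[i\sigma,(i+1)\sigma]$, and imaginary lions chase him as above. At time $t$, place the real lions at the images in $X$ of the imaginary lions at time $t\sigma/\tau$. These positions depend only on $m|_{[0,t]}$. The lions move with speed at most $1+2/k$, and one of them comes within $O(D/k)$ of the real man by a time $t_*=O(I)$ that does not depend on $k$.

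We finish as in~\cite[Lemma~3 and the following remark]{blw}. Fix a non-principal ultrafilter on the values of $k$, and define the position of each lion at each time as the limit along it. The limits exist because $X$ is compact. The resulting paths are $1$-Lipschitz, and their values up to time $t$ depend only on $m|_{[0,t]}$. Along the ultrafilter, the lion that comes close is always the same, and the times at which it does so converge in $[0,t_*]$. At the limiting time, this lion is at the man's position.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Let $\ee\le D$, and take $n\ge2$ points of $R$ at pairwise distances greater than $\ee$. By Lemma~\ref{lem:detour}, we can fill in all but finitely many lakes and keep this property. Call the new region $R'$.

The points lie in a square of side $L$. They can be connected by one vertical side of the square, $\lceil\sqrt n\rceil+1$ equally spaced horizontal segments, and $n$ short vertical segments, of total length at most $5L\sqrt n$. Discard the parts outside $R'$ and add the shores of $R'$. The resulting set has length at most $6L\sqrt n$ and, as in Lemma~\ref{lem:detour}, contains a path between any two of the points. It therefore has length at least $\ee/2$ in each of the disjoint $d_{R'}$-balls of radius $\ee/2$ around them. Hence $n\le(12L/\ee)^2$.

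It follows that $N(\ee)\le(12L/\ee)^2$. So $(R,d_R)$ is compact, and its inclusion in the plane is an embedding. Finally, $I=O(D\log(4L/D))$, and Theorem~\ref{thm:general} applies.
\end{proof}

\section{Necessity of Four Lions}\label{sec:three}

The man will move between resting places. At each of them he has six ways to continue, grouped in three pairs. A lion can block at most one pair, and a lion that comes close enough to threaten him can block only one of the six. Thus one way remains open.

For him to make $K$ moves of unit length, we use exponentially many routes, and we cannot afford a separate corridor for each. Instead, the routes run side by side through a bounded number of thin rectangles with no lakes between them. Changing lanes in a rectangle costs a tiny but positive amount of time. We make the junctions so much smaller than this amount that changing lanes never helps a lion to block two pairs, and never helps the lion that is close to the man.

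\subsection{Plans for the man}

A \emph{plan} in a geodesic space is a rooted tree in which each node $v$ has finitely many children, a point $o_v$, and a radius $\ee_v>0$, and in which every node $v$ that is not a leaf satisfies the following condition.
\begin{itemize}
\item[(P)] If three points $l_1,l_2,l_3$ satisfy $\ee_v\le\min_i d(l_i,o_v)\le2\ee_v$, then $v$ has a child $c$ with
\[
\min_i d(l_i,o_c)>d(o_v,o_c)+\ee_c.
\]
\end{itemize}

Suppose that the man is at $o_v$ and all lions are at distance at least $\ee_v$. He \emph{follows the plan} as follows. If all lions are farther away than $2\ee_v$, he waits for time $\ee_v$ and looks again. Otherwise, he runs at full speed along a shortest path to the point $o_c$ given by (P). No lion meets him on the way, since it could then reach $o_c$ together with him. When he arrives, all lions are at distance greater than $\ee_c$.

\begin{lemma}\label{lem:stable}
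For every finite plan in a compact geodesic space $Y$, there is $\eta>0$ with the following property. If $Y'$ is a geodesic space, $f\colon Y'\to Y$ changes distances by at most $\eta$, and $f(o'_v)=o_v$ for all $v$, then the points $o'_v$ with the same radii form a plan in $Y'$.
\end{lemma}

\begin{proof}
Otherwise, (P) fails at one fixed node for a sequence of such maps with $\eta\to0$. A subsequence of the images of the offending triples converges to a triple that violates (P) in $Y$.
\end{proof}

\subsection{A graph defined by fences}

We construct a planar graph in which the length of a walk is a weighted count of its crossings with certain curves, as in Crofton's formula.

Let $\DD$ be the dodecahedron graph. It is planar and cubic, and has no cycle of length less than five. Take an equilateral triangle of side $1$ for each vertex and a $1\times2$ rectangle for each edge. Glue the short sides of the rectangles to the triangles according to the planar embedding. The result is a flat surface $S$ with boundary, a thickening of $\DD$. The \emph{midline} of a rectangle divides it into two unit squares. The midlines cut $S$ into twenty discs, the \emph{districts}.

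For a triangle $B$, let $S_B$ be the union of $B$ and its three rectangles, laid out in the plane. Let $u_1,u_2,u_3$ be the outward unit normals of $B$, so that $u_1+u_2+u_3=0$. Two kinds of objects start at an interior point of $B$.
\begin{itemize}
\item The \emph{tripod} with centre $p$ consists of three \emph{legs}, which run from $p$ in the directions $u_1,u_2,u_3$ to the far ends of the rectangles.
\item A \emph{fence} with apex $q$ consists of two rays from $q$ in directions $u_i$ and $u_j$, $i\ne j$, continued straight ahead in $S$ until they reach $\partial S$. Within $S_B$, it bounds the \emph{quadrant} $\{q+su_i+tu_j:s,t\ge0\}$.
\end{itemize}
Each ray of a fence passes through a rectangle and the next triangle. It then either ends at a corner of that triangle, or enters another rectangle at $60^\circ$ to its axis and ends before the midline.

A fence and a tripod are in \emph{general position} if they share no segment and the fence avoids the centre and the three ends of the tripod. For a fixed fence, this holds for all centres in $B$ outside finitely many lines parallel to the vectors $u_i$. The first case in the next proof is the familiar convexity of tropical halfspaces~\cite{joswig}.

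\begin{lemma}\label{lem:once}
A fence and a tripod in general position meet at most once, and they cross where they meet.
\end{lemma}

\begin{proof}
Let the tripod have its centre in $B$. Since $\DD$ has no cycle shorter than five, the part of the fence in $S_B$, if any, is of one of three kinds.

It may be the boundary of a quadrant. In coordinates for which the quadrant is $s,t\ge0$, the legs have directions $(1,0)$, $(0,1)$, and $(-1,-1)$. If the centre is inside the quadrant, only the third leg leaves it. If the centre is outside, the third leg does not enter it, and at most one of the others does.

It may be a segment parallel to some $u_i$. Leg $i$ then misses it, and the other two legs run to opposite sides of leg $i$, so at most one meets it.

Finally, it may be a segment inside one rectangle, where only one leg can meet it.
\end{proof}

Fix $K\ge1$ and number the nodes of the complete $6$-ary tree of depth $K$ as $1,2,\ldots$ in breadth-first order. We give each node $v$ a point $p_v$ in the interior of a triangle, starting with an arbitrary $p_1$. The nodes that are not leaves are processed in order. We maintain that the tripod of every unprocessed node whose point has been chosen is in general position with all existing fences.

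To process $v$, let $B$ be the triangle containing $p_v$. Choose a small $\zeta>0$, and write $(s,t)_{ij}=p_v+\zeta(su_i+tu_j)$. We draw the following curves.
\begin{itemize}
\item For each of the six ordered pairs $i\ne j$, \emph{gate $ij$} is the fence with apex $(3,-\frac12)_{ij}$ and directions $u_i,u_j$.
\item For each of the three unordered pairs, \emph{hedge $ij$} is the fence with apex $(2,2)_{ij}$ and directions $u_i,u_j$.
\item For each ordered pair, \emph{track $ij$} runs straight from $p_v$ to $(2,1)_{ij}$. It continues in direction $u_i$ through the rectangle and a positive distance at most $\zeta$ into the next triangle.
\end{itemize}
The gates and hedges are the nine \emph{fences of $v$}. The ends of the six tracks are the points of the children of $v$. Two children form a \emph{pair} if their tracks use the same rectangle.

We take $\zeta$ so small that the disc of radius $10\zeta$ around $p_v$ lies in $B$ and meets no older fence, and that track $ij$ crosses each older fence exactly as often as leg $i$ of the tripod of $p_v$. This is possible by general position.

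The new rays in direction $u_i$ have offsets proportional to $\pm\frac12\zeta,\pm2\zeta,\pm3\zeta$ from leg $i$, and the two tracks have offsets proportional to $\pm\zeta$. These are distinct and nonzero. By avoiding finitely many values of $\zeta$, and then finitely many lengths of the tracks, we maintain the invariant. In the same way we ensure that no two fences share a segment and that no fence contains a point $p_u$.

The \emph{yard} of $v$ is the part of $S_B$ outside the nine quadrants of $v$.

\begin{lemma}\label{lem:fences}
For each node $v$ that is not a leaf, the following hold.
\begin{enumerate}
\item Track $ij$ crosses gate $ij$ once and meets no other fence of $v$.
\item A track of $v$, or the union of two tracks from different pairs, crosses each fence of a node $u\le v$ at most once.
\item The yard is star-shaped around $p_v$. Its closure meets no midline, no older fence, and no point of $\partial S$.
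\item A curve in $S_B$ that joins two different midlines and avoids the three hedge quadrants meets the yard.
\end{enumerate}
\end{lemma}

\begin{proof}
In the coordinates $(s,t)_{12}$, the quadrant of gate $12$ is $s\ge3$, $t\ge-\frac12$, and that of hedge $12$ is $s,t\ge2$. After their first segments, tracks $12$ and $13$ run along $t=1$ and $t=-1$. The other four tracks have $s\le1$ throughout. In the next triangles, tracks and fences are parallel. By symmetry this proves (1), and (2) follows from (1) and Lemma~\ref{lem:once}.

In each sector $\{(s,t)_{ij}:s,t\ge0\}$, the yard is given by $\max\{s,t\}<3$ and $\min\{s,t\}<2$. This proves (3). Removing the yard and the hedge quadrants from $S_B$ leaves three separated arms, the $i$th being $\{(s,t)_{ij}:s\ge3,\ 0\le t<2,\ j\ne i\}$. Each arm meets only one midline, which proves (4).
\end{proof}

The fences and midlines divide $S$ into cells. Let $\Gamma$ be the dual graph, embedded in $S$. It has a vertex for each cell, and an edge across each arc into which the fences and midlines cut one another. The tracks are not used in this subdivision. Let $E$ be the number of edges, and let $o_v$ be the vertex for the cell containing $p_v$.

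An edge across a fence of node $v$ gets length $\theta^v$. An edge across a midline is called \emph{long} and gets length $\Lambda$. The numbers $\theta$ and $\Lambda$ are chosen below. Deleting the long edges leaves twenty connected graphs, one in each district, which we call \emph{junctions}.

\subsection{Drawing the graph with a short boundary}

Fix, independently of $K$, a polygonal drawing of $\DD$ in which all edges have length $4$, as in~\cite{ahrw}. Fix also a square containing the drawing in its interior. For a small $\rho>0$, place a disc of radius $\rho$ around each vertex and each bend. Along each straight segment, place a thin rectangle whose short sides are chords of the discs at its ends. We call these rectangles \emph{avenues}. Their width is a fixed small multiple of $\rho$, so that they are disjoint.

Each edge of $\DD$ corresponds to a bundle of long edges of $\Gamma$. In each of its avenues, we draw this bundle as equally spaced \emph{lanes} parallel to the axis. The ends of the lanes are \emph{doors}. There is $\delta\in(0,1)$ such that the segment between any two doors of an avenue that are not on the same lane is at least $\delta$ longer than its projection to the axis. Choose
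\begin{equation}\label{eq:theta}
0<\theta\le\min\{\rho,\ \delta/(1000E)\}.
\end{equation}

At each bend, join the doors in order by disjoint polygonal \emph{wires}. At each vertex of $\DD$, draw the junction near the centre of the disc, so small that its edges are shorter than their prescribed lengths, and join it to the doors by disjoint wires. This is possible because $\Gamma$ is embedded in a thickening of $\DD$. Wires meet avenues only at doors. Now lengthen edges and wires by small zigzags so that:
\begin{itemize}
\item each edge of a junction has its prescribed length;
\item in each disc, the wires of one bundle have equal length;
\item all long edges have the same total length $\Lambda\ge1$.
\end{itemize}
The wires and junctions can be given total length $O_\Gamma(\rho)$, where the constant depends only on the embedded graph $\Gamma$. Indeed, we can use scaled copies of fixed drawings, with radial wires from the junctions to the doors, and the differences in length to be made up are $O_\Gamma(\rho)$.

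Let $Y$ be the union of this drawing of $\Gamma$, the solid avenues, and a \emph{frame}. The frame consists of the boundary of the square and a polygonal path of bounded length joining it to one point on a long side of an avenue. We write $d$ for the path distance in $Y$.

\begin{lemma}\label{lem:lanes}
Let $\gamma$ be a path in $Y$ between vertices of $\Gamma$ whose junctions are at distance $h$ in $\DD$. If $|\gamma|<h\Lambda+\delta$, then there is a walk in $\Gamma$ with the same ends, of length at most $|\gamma|$, that has exactly $h$ long edges. It visits only vertices that $\gamma$ visits, and it uses every junction edge that $\gamma$ traverses.
\end{lemma}

\begin{proof}
Give each edge of $\DD$ length $\Lambda$. There is a $1$-Lipschitz map $Y\to\DD$ that collapses each junction and the frame, projects each avenue to its axis, and preserves length on wires.

List the successive distinct doors and vertices that $\gamma$ visits. Replace the part between two successive ones by the wire or junction edge that it traverses, or by a straight segment in an avenue. This does not increase the length. The image of the new path in $\DD$ has length at least $h\Lambda$, so by the choice of $\delta$ each of its segments in an avenue is a lane. Removing backtracking inside long edges gives the walk. It has at least $h$ long edges, and it cannot have more since $\delta<\Lambda$.
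\end{proof}

\begin{lemma}\label{lem:plan}
The points $o_v$ and radii $\ee_v=\theta^v/10$ form a plan in $Y$, and $d(o_v,o_c)\ge1$ whenever $c$ is a child of $v$.
\end{lemma}

\begin{proof}
The second statement follows from the map $Y\to\DD$. For the first, fix a node $v$ that is not a leaf, and put $o=o_v$, $w=\theta^v$, and $\nu=w/1000$. By~\eqref{eq:theta}, the edges across fences of nodes $u>v$ have total length at most $\nu$. By Lemma~\ref{lem:fences}(3), every vertex in the yard of $v$ is therefore within distance $\nu$ of $o$.

Call the midlines and the fences of nodes $u\le v$ \emph{coarse}. The \emph{cost} of a curve in $S$ is the sum of the edge lengths that correspond to its coarse crossings. After a slight perturbation, the track $\pi_c$ to a child $c$ defines a walk in $\Gamma$. A simple path extracted from this walk uses each edge at most once, so
\begin{equation}\label{eq:track}
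d(o,o_c)\le\cost(\pi_c)+\nu.
\end{equation}

\begin{claim}\label{cl:parity}
Let $\pi$ be a track of $v$, or the union of two tracks from different pairs. Let $\gamma$ be a path in $Y$ between the vertices corresponding to the ends of $\pi$, with $|\gamma|<\cost(\pi)+w$. If $\gamma$ traverses an edge across a fence of $v$, then $\pi$ crosses that fence. If $\pi$ consists of two tracks, then $\gamma$ visits a vertex in the yard.
\end{claim}

\begin{proof}
Let $h\in\{1,2\}$ be the number of tracks. The ends of $\pi$ are in districts at distance $h$ in $\DD$. There are at most $E$ fences, so Lemma~\ref{lem:fences}(2) gives $\cost(\pi)+w\le h\Lambda+2E\theta<h\Lambda+\delta$. Let $W$ be the walk from Lemma~\ref{lem:lanes}, viewed as a curve in $S$.

Since $\DD$ has no cycle shorter than five, $W$ and $\pi$ pass through the same $h+1$ districts. Their union $U$ is a disc. Fences end on $\partial S$, so the closed curve formed by $W$ and $\pi$ crosses each fence an even number of times. By Lemma~\ref{lem:fences}(2), $W$ crosses every coarse fence that $\pi$ crosses. Together with the midlines, these crossings account for length $\cost(\pi)$. Any further crossing of a fence of $v$ would add $w$, which is too much. This proves the first assertion.

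Let $h=2$. Each hedge of $v$ meets $U$ in an arc that separates $\pi$ from the part of its quadrant in $U$. The walk $W$ starts at an end of $\pi$ and crosses no hedge, so it avoids these quadrants. By Lemma~\ref{lem:fences}(4), it meets the yard, and hence visits a vertex there. So does $\gamma$.
\end{proof}

Consider a point $l\in Y$ with $d(l,o)\ge w/10$. Say that $l$ \emph{blocks} the child $c$ if $d(l,o_c)\le d(o,o_c)+\nu$. In that case,
\begin{equation}\label{eq:avoid}
\text{no shortest path from $l$ to $o_c$ visits a vertex in the yard.}
\end{equation}
Indeed, a path through such a vertex has length at least $d(l,o)+d(o,o_c)-2\nu>d(o,o_c)+\nu$.

Suppose that $l$ blocks children $c$ and $c'$ from different pairs. By~\eqref{eq:track}, shortest paths from $o_c$ to $l$ and from $l$ to $o_{c'}$ have total length at most $\cost(\pi_c\cup\pi_{c'})+4\nu$. By Claim~\ref{cl:parity}, one of them visits a vertex in the yard, contrary to~\eqref{eq:avoid}. Thus $l$ blocks children of at most one pair.

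Suppose now that also $d(l,o)\le w/5$. All edges leaving the yard cross fences of $v$ and have length $w$, while the edges inside it have total length at most $\nu$. So $l$ lies on an edge $xy$ with $x$ in the yard and $y$ outside, and a shortest path from $o$ reaches $l$ through $x$. If $l$ blocks $c$, then by~\eqref{eq:avoid} a shortest path from $l$ to $o_c$ continues through $y$. The two paths together traverse $xy$ and have length at most $\cost(\pi_c)+w/5+2\nu$. By Claim~\ref{cl:parity} and Lemma~\ref{lem:fences}(1), the edge $xy$ crosses the gate belonging to $c$. Thus $l$ blocks at most one child.

In the situation of (P), the nearest of the three points blocks at most one child, and the others block at most two each. One of the six children $c$ is not blocked. Since $\ee_c\le\nu$, it satisfies (P).
\end{proof}

\begin{lemma}\label{lem:gadget}
There is an absolute constant $C$, and for every $K\ge1$ a number $n_K$, such that the following exist for every $\beta>0$.
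\begin{enumerate}
\item A region $A$ obtained from the unit square by removing at most $12+n_K$ polygonal lakes, with all shores pairwise disjoint. Twelve lakes have perimeter at most $C$, and the others have perimeter at most $\beta$.
\item A finite plan in $A$ with all leaves at depth $K$, in which $d_A(o_v,o_c)\ge1/C$ for every child $c$ of every node $v$. Each $o_v$ is an interior point of $A$, at Euclidean distance more than $2\ee_v$ from the boundary of the square.
\end{enumerate}
\end{lemma}

\begin{proof}
Twelve bounded faces of $Y$ correspond to the faces of $\DD$. For small $\rho$, their boundary lengths are bounded by an absolute constant. All other bounded faces lie in the discs of radius $\rho$. Their number depends only on $\Gamma$, and their boundary lengths are $O_\Gamma(\rho)$.

Let $Y_t=Y+[-t,t]^2$. The set $Y$ is a connected finite union of segments and rectangles. For small $t$, the set $Y_t$ is therefore a square with one polygonal lake in each bounded face of $Y$, and its shores are simple and disjoint. As $t\to0$, the perimeter of each lake tends to the length of the boundary walk of its face.

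Let $f_t\colon Y_t\to Y$ send each point to a Euclidean nearest point. We check that the largest change in distance under $f_t$ tends to zero. On the one hand, $d_{Y_t}(x,y)\le d(f_t(x),f_t(y))+3t$. On the other hand, suppose that $t\to0$ along a sequence and that $x_t,y_t\in Y_t$ converge to $x,y$. Then Arzel\`a--Ascoli gives $\liminf d_{Y_t}(x_t,y_t)\ge d(x,y)$, and $d(f_t(x_t),f_t(y_t))\to d(x,y)$ because $d$ is continuous on $Y\times Y$. Compactness makes this estimate uniform.

By Lemmas~\ref{lem:stable} and~\ref{lem:plan}, the plan remains valid in $Y_t$ for small $t$. We choose $\rho$ and then $t$ small enough, and scale $Y_t$ to the unit square.
\end{proof}

With $\beta\le1/(n_K+1)$, the total shore length of $A$ is bounded independently of $K$, while the man can survive three lions for time $K/C$. So already for finitely many lakes, no function of $L$ bounds the time that three lions need.

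\subsection{Surviving forever}

\begin{theorem}\label{thm:three}
Let $a_1,a_2,\ldots$ be any positive numbers. There is a region $R$, obtained from the unit square by removing infinitely many polygonal lakes, with the following properties. The shores are pairwise disjoint, their total length is finite, and the $n$th lake has perimeter at most $a_n$. A man starting at the centre has a locally finite winning strategy against three lions starting at distance at least $1/10$ from him. In particular, these lions have no winning strategy.
\end{theorem}

\begin{proof}
We may assume that $(a_n)$ is decreasing and summable. We construct polygonal regions $R_0\supset R_1\supset\cdots$ and finite plans $\Pi_0\subset\Pi_1\subset\cdots$, where the points of $\Pi_k$ are interior points of $R_k$. Let $R_0$ be the square, and let $\Pi_0$ be a single node at its centre with radius $1/10$.

Given $R_k$ and $\Pi_k$, let $\eta_k$ be as in Lemma~\ref{lem:stable}, and let $v$ be a leaf of $\Pi_k$ of least depth. Choose a Euclidean disc around $o_v$ of radius less than $\ee_v/6$ in the interior of $R_k$. Inside it, choose a closed square $\Sigma$ of small side $s$ that contains no point of $\Pi_k$. We obtain $R_{k+1}$ by replacing $\Sigma$ with a scaled copy of the region $A$ from Lemma~\ref{lem:gadget}, with $K\ge C/s$. We number the twelve large lakes first among the new ones. By choosing first $s$ and then $\beta$ small enough, we ensure that the new lakes respect the bounds $a_n$, and that their total perimeter is at most
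\begin{equation}\label{eq:budget}
\min\{\ee_v/6,\ 2^{-k-1}\eta_0,\ \ldots,\ 2^{-k-1}\eta_k\}.
\end{equation}
We obtain $\Pi_{k+1}$ by making the root $r$ of the scaled plan the only child of $v$.

We verify (P) in $R_{k+1}$. At the old nodes other than $v$, it holds by Lemmas~\ref{lem:detour} and~\ref{lem:stable}. At $v$, we have $d(o_v,o_r)<\ee_v/3$ and $\ee_r<\ee_v/3$. A point at distance at least $\ee_v$ from $o_v$ is thus at distance greater than $d(o_v,o_r)+\ee_r$ from $o_r$.

For the new nodes, use the Euclidean nearest point projection onto $\Sigma$. It is a $1$-Lipschitz retraction of $R_{k+1}$ onto the copy of $A$, so distances within the copy are unchanged. A point outside $\Sigma$ and its projection are both farther than $2\ee_u$ from each new point $o_u$. Projecting three points therefore preserves the hypothesis of (P), and it does not increase their distances to the children. Hence (P) carries over from $A$.

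Let $R=\bigcap_kR_k$. This is a region with the required lakes. By~\eqref{eq:budget}, the lakes made after $R_k$ have total perimeter at most $\eta_k$. By Lemmas~\ref{lem:detour} and~\ref{lem:stable}, each $\Pi_k$ is therefore a plan in $R$. Their union is a plan without leaves. Each of its branches passes through infinitely many scaled copies of the plans from Lemma~\ref{lem:gadget}, and each copy takes the man time at least $Ks/C\ge1$.

The man follows this plan and is never caught. At each decision he commits himself for a positive time. The decision times tend to infinity, whether he visits infinitely many nodes or waits forever at one. His strategy is thus defined for all time and is locally finite.
\end{proof}

\section{Concluding Remarks}

Theorems~\ref{thm:region} and~\ref{thm:three} show that four is the least number of lions that win in all regions of finite total shore length. Theorem~\ref{thm:region} also implies that the man has no locally finite winning strategy against four lions. It would be interesting to find a locally finite strategy for the four lions themselves.

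The lakes in Theorem~\ref{thm:three} can be as small as we like, but their shapes are complicated and their shores come very close to one another. No condition on the decay of the perimeters can save three lions, but a condition on the shapes might. Are three lions enough in a convex arena with infinitely many disjoint circular lakes of finite total perimeter?

\end{document}
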